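# Free energy of sparsely sampled high rank tensors in the dense limit: a proof without replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study Bayes optimal inference of a tensor of rank $M$ and side $N$ from $O(NM)$ entries sampled on a random regular hypergraph. Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino obtained its free energy for $N\gg M\gg1$ by the replica method and a diagrammatic expansion. We prove their formula for every order $p\ge2$, every centered prior of finite variance and a broad class of output channels, with deterministic or random coefficients. The main step is to reveal a small amount of information that makes each unknown vector subgaussian. One second moment computation then replaces all orders of the expansion.**

## 1 Introduction

Let $X$ be an unknown $N\times M$ matrix with i.i.d. entries and rows $x_1,\dots,x_N$. A measurement $e$ involves $p\ge 2$ distinct rows $i_1,\dots,i_p$ and known coefficients $F_{e\mu}$. It returns

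$$
y_e\sim P_{\rm out}(\cdot\mid\pi_e),\qquad \pi_e=\frac1{\sqrt M}\sum_{\mu=1}^M F_{e\mu}\,x_{i_1\mu}\cdots x_{i_p\mu}. \tag{1}
$$

We absorb the signal strength $\lambda$ into $P_{\rm out}$. The measured $p$-plets form a uniformly random simple $c$-regular hypergraph, with $c/M\to\alpha\in(0,\infty)$.

The main result of Cavaliere et al. [1] expresses the free energy of this model through one scalar order parameter, in the *dense limit* $N\gg M\gg1$. Their derivation is not rigorous. It uses continuation in the number of replicas, a saddle point in extensively many variables, a homogeneous replica symmetric ansatz, and power counting for loop diagrams of every order. We know of no earlier proof.

Our proof asks how much is learned from one more measurement. The answer rests on two observations.

1. By concavity, at almost every value of the parameters, $o(NM)$ nats of side information do not change what one more measurement teaches.
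2. Such side information can make the rows nearly independent and subgaussian under the posterior. Stein's identity then shows that a new entry $\pi_e$ is conditionally Gaussian.

This gives a first order differential equation for the free energy, which we integrate. Deterministic and random coefficients are treated together, and no replica formula from the literature is used.

Sec. 2 states the result and reviews related work. Sec. 3 gives the proof, Sec. 4 recovers the equations of state of [1], and Sec. 5 concludes. The appendices contain five lemmas and the routine approximations.

## 2 Formulation and Related Work

### 2.1 Notations and Quantities of Interest

Put $n=NM$ and $\gamma=\alpha/p$, so that there are $\gamma n+o(n)$ measurements. By the dense limit we mean any sequence with

$$M\to\infty,\qquad \ln N/\ln M\to\infty .$$

Convergence along all such sequences includes the iterated limit $\lim_{M\to\infty}\lim_{N\to\infty}$, with the inner limit read as either $\limsup$ or $\liminf$.

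We write $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The letters $z$ and $W$ denote a standard Gaussian scalar and vector.

#### 2.1.1 Technical Assumptions

1. The prior has mean $0$ and variance $1$.
2. The $F_{e\mu}$ are i.i.d. with $\mathbb EF_{e\mu}^2=1$. This includes both models of [1], namely $F=1$ and centered random $F$.
3. The map $\pi\mapsto P_{\rm out}(\cdot\mid\pi)$ is continuous in total variation at almost every $\pi$. Also $\limsup I(\pi_e;y_e)\le I(z;y)<\infty$, where $y\sim P_{\rm out}(\cdot\mid z)$.

By the central limit theorem, $\pi_e$ converges in law to $z$. Hence Assumption 3 holds for the sign output. It also holds for $y=\lambda\pi+w$ whenever $w$ has a density, finite variance and finite differential entropy. Indeed, translation is continuous in $L^1$, and differential entropy is weakly upper semicontinuous at fixed variance.

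#### 2.1.2 Averages, Order Parameter and the Result

Global symmetries can force the posterior mean of $X$ to vanish. We therefore introduce two fields, which are switched off at the end.

A *probe* $e$ consists of $p$ independent uniform indices and a fresh coefficient vector $F\in\mathbb R^M$. We set $\pi_e=0$ if two indices coincide. Let $\mathcal H$ be the finite dimensional space spanned by the functions $F_\mu f(i_1,\dots,i_p)$, with the $L^2$ norm $\|\cdot\|$ of the probe law. The whole tensor is the vector $\pi(X)=(\pi_e)_e\in\mathcal H$. The fields are the additional observations

$$
\sqrt{\beta n}\,\pi(X)+W,\qquad XR^{1/2}+W', \tag{2}
$$

where $\beta\ge0$ and $R\succeq 0$ is an $M\times M$ matrix. Except in Sec. 3.2, $R=r\,\mathrm{Id}$.

Let $D$ denote all the data, including the graph and the coefficients, and put $\langle\cdot\rangle=\mathbb E[\,\cdot\mid D]$. At $\beta=r=0$, the free energy of [1] is $I(X;D)/n$ plus the explicit term $-\gamma\,\mathbb E\ln P_{\rm out}(y_e\mid\pi_e)$.

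The prior enters the result through

$$
I_0(\rho)=I(x;\sqrt\rho\,x+z),\qquad K(m)=\sup_{\rho\ge0}\Big\{I_0(\rho)-\frac\rho2(1-m)\Big\}.
$$

Since $I_0$ is concave with $0\le 2I_0'\le1$,

$$
I_0(\rho)=\min_{0\le m\le1}\Big\{K(m)+\frac\rho2(1-m)\Big\}. \tag{3}
$$

The channel enters through $J(v)=I(\pi;y\mid\omega)$ for $0\le v\le1$. Here $\pi=\omega+\sqrt v\,z$, the variable $\omega\sim\mathcal N(0,1-v)$ is independent of $z$, and $y\sim P_{\rm out}(\cdot\mid\pi)$. Define

$$
\Phi(m;t,\beta,r)=K(m)+tJ(1-m^p)+\frac\beta2(1-m^p)+\frac r2(1-m).
$$

**Theorem.** *For all $\beta,r\ge0$, in the dense limit,*

$$
\frac1{NM}I(X;D)\longrightarrow\min_{0\le m\le1}\Phi(m;\gamma,\beta,r). \tag{4}
$$

*In particular, the limit does not depend on the law of $F$. Let $m_*$ be the largest minimizer at $\beta=r=0$. If the dense limit ($\limsup$ or $\liminf$) is followed by $\beta,r\downarrow0$, then*

$$
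\frac1{NM}\mathbb E|X-\langle X\rangle|^2\to1-m_*,\qquad \mathbb E\|\pi-\langle\pi\rangle\|^2\to1-m_*^p. \tag{5}
$$

### 2.2 Related Work

#### 2.2.1 Matrix/Tensor Factorization

For fully observed tensors in Gaussian noise, the replica formula is known at rank one [2] and at any fixed rank [3]. Growing rank was treated for $p=2$ in [4,5]. Under an analyticity hypothesis, the reduction to a scalar order parameter was proved for $p=2$ in [5], and for even $p$ at fixed rank in [6]. We need this reduction for every $p$ and growing $M$, and prove it in Sec. 3.2.

The functions $I_0$ and $J$, and the concavity of $J$, appear in the theory of generalized linear models [7]. Sparse graphs with a fixed alphabet are treated in [8].

#### 2.2.2 Origin of the Methods

Reeves and Pfister [9] combined information increments with a conditional central limit theorem in linear estimation. The differential equation viewpoint, and the use of contact points to obtain concentration, come from Mourrat [10]. The expanding flow of Sec. 3.4 is the mechanism of adaptive interpolation [11]. Decoupling by revealing random rows is the pinning lemma [12,8].

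Lemma 4 is a Fourier version of the approximate linearity theorem of Hall and Li [13]. Lemma 3 is in the spirit of the decompositions of Austin [14] and Eldan [15], and its greedy construction resembles the density restoring partitions of [16].

## 3 Proof of the Free-Energy Formula

### 3.1 Basic formalism

Besides textbook inequalities (Fano, Pinsker, bounded differences, Gaussian concentration), we use the I-MMSE formulas [17] in the following form.

**(G)** Suppose the data include $Hg+W$, where $g$ is a square integrable function of the signal. The mutual information depends on $H$ only through $H^\top H$. Its gradient in this matrix is $\frac12\mathbb E\,\mathrm{Cov}(g\mid D)$, and it is concave along positive semidefinite directions. For bounded $g$, its second derivative in the direction of an orthogonal projection $P$ is $-\frac12\mathbb E|\mathrm{Cov}(Pg\mid D)|^2$.

Appendix B shows that it suffices to prove (4) under three simplifications.

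- **(R1)** The entries of $X$ lie in a finite set $\mathcal X$, and $F_{e\mu}$ and $y_e$ take finitely many values. Each $P_{\rm out}(y\mid\cdot)$ is bounded away from zero and has bounded derivatives of all orders.
- **(R2)** The measurements are independent probes.
- **(R3)** The prior is conditioned on $\mathcal G=\{\|X^\top X/N-\mathrm{Id}\|_{\rm op}\le N^{-1/4}\}$.

Let $\phi_n(t,\beta,R)=I(X;D)/n$ when $\lfloor tn\rfloor$ probes are measured. Constants $C$ never depend on $N$ or $M$. A quantity is *negligible* if its mean absolute value is $O(M^aN^{-b})$ for some $a$ and some $b>0$. We write $\simeq$ for equality up to a negligible error. Such errors vanish in the dense limit, even after multiplication by a power of $M$.

With $\Gamma=\mathbb EFF^\top$, averaging over the probe gives

$$
(\pi(X),\pi(X'))=\frac1M\sum_{\mu,\nu}\Gamma_{\mu\nu}\Big(\frac{X^\top X'}N\Big)_{\mu\nu}^p+O(M/N). \tag{6}
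$$

Call a vector valued function $g$ *tame* if $\|g(X)\|\le C$ and $\|g(X)-g(X')\|\le C|X-X'|/\sqrt n$ on $\mathcal G$. Clearly $X/\sqrt n$ is tame.

The tensor $\pi$ is also tame. First, $\|\pi\|^2\simeq1$ uniformly on $\mathcal G$ by (6). Next, change the $p$ factors in (1) one at a time, and put $d=X-X'$. Each change has squared norm at most $\mathrm{tr}[(\Gamma\circ B)d^\top d]/n$, where $B$ is an entrywise product of $p-1$ matrices $X^\top X/N$ or $X'^\top X'/N$. Schur's bound gives $\|\Gamma\circ B\|_{\rm op}\le2^{p-1}$.

### 3.2 Free-energy in the absence of measurements

**Proposition 1.** $\phi_n(0,\beta,r\,\mathrm{Id})\to\min_m\Phi(m;0,\beta,r)$.

*Proof.* Write $\varphi(\beta,R)=\phi_n(0,\beta,R)$ and $\hat X=\langle X\rangle$, and let

$$Q=\mathrm{Id}-\tfrac1N\mathbb E(X-\hat X)^\top(X-\hat X).$$

By (G), $\nabla_R\varphi=(\mathrm{Id}-Q)/2M$ and $\partial_\beta\varphi\simeq\frac12(1-\mathbb E\|\langle\pi\rangle\|^2)$.

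Take two independent posterior samples $X,X'$. The posterior variance of $(X^\top X'/N)_{\mu\nu}$ is at most $C/N$ times the sum of the operator norms of the covariances of columns $\mu$ and $\nu$. Hence, if

$$
\mathbb E|\mathrm{Cov}(Xu\mid D)|^2\le CN^{3/2}\quad\text{for all unit }u\in\mathbb R^M, \tag{7}
$$

then (6) gives

$$
\partial_\beta\varphi\simeq\frac12-\frac1{2M}\sum_{\mu,\nu}\Gamma_{\mu\nu}\,\mathbb E\Big(\frac{\hat X^\top\hat X}N\Big)^p_{\mu\nu}. \tag{8}
$$

*Upper bound.* Here we drop (R3), which changes $\varphi$ negligibly (Appendix B) and leaves the formulas above valid. The columns are then independent, so

$$I(X;D)\le\sum_\mu I(X_{\cdot\mu};D\mid\text{all other columns}).$$

Each term is the mutual information of the model with $M=1$. It therefore suffices to treat that model.

Fix $m$ and follow the line $\rho(s)=r+\rho_0+pm^{p-1}(\beta-s)$ for $0\le s\le\beta$, with $\rho_0$ uniform on $[0,N^{-1/2}]$. By (G), $\int\mathbb E|\mathrm{Cov}(X\mid D)|^2d\rho\le N$. Thus (7), and hence (8), holds on average over $\rho_0$. Jensen's inequality for $|\hat X|^2/N$ and the convexity of $Q^p$ give, up to negligible errors,

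$$
\frac d{ds}\varphi(s,\rho(s))\le\frac{1-Q^p}2-\frac{pm^{p-1}}2(1-Q)\le\frac{1-m^p}2-\frac{pm^{p-1}}2(1-m).
$$

Integrate, and use $\varphi(0,\rho)=I_0(\rho)\le K(m)+\rho(1-m)/2$. This yields $\varphi(\beta,r)\le\Phi(m;0,\beta,r)+o(1)$.

*Lower bound.* Restore (R3) and fix $\epsilon\in(0,1)$. For $\tau,\rho>0$ put

$$
\psi(\tau,\rho)=\max_{q\ge0}\Big\{\frac\tau2(1-q^p)-\frac\rho2(1-q)\Big\}-\epsilon\ln\rho .
$$

The maximizer is $q(\rho)=(\rho/p\tau)^{1/(p-1)}$. For $0\le s\le\beta$ define

$$
h(s)=\min_{A\succ0}\Big\{\varphi(s,r\,\mathrm{Id}+A)+\frac1M\mathrm{tr}\,\psi(\beta+\epsilon-s,A)\Big\}.
$$

The minimum exists because $\psi\to\infty$ as $\rho\to0$ or $\rho\to\infty$. At a minimizer,

$$
Q=q(A)-2\epsilon A^{-1}. \tag{9}
$$

The eigenvalues of $Q$ lie in $[-N^{-1/4},1]$. Those of $A$ therefore lie in an interval $[c_\epsilon,C]$, with $c_\epsilon>0$ and $C$ independent of $\epsilon$. For a unit vector $u$ and $0\le\delta\le1$, the second derivative in $\delta$ of $\mathrm{tr}\,\psi(\tau,A+\delta uu^\top)$ is thus at most $C_\epsilon$.

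Minimality now has two consequences.

- By (G), $\mathbb E|\mathrm{Cov}(Xu\mid D)|^2\le C_\epsilon N$. Hence (8) applies.
- The quantity $\mathrm{gap}_\delta(Xu/\sqrt n)$ of Lemma 5 is at most $C_\epsilon\delta$. That lemma, with $\delta=N^{-1/8}$ and the single projection $\mathrm{Id}$, shows that $|(X-\hat X)u|^2/N$ has negligible fluctuations.

By polarization, $(X-\hat X)^\top(X-\hat X)/N\simeq\mathrm{Id}-Q$. Taking the posterior average gives $\hat X^\top\hat X/N\simeq Q$.

Since $p\ge2$,

$$\sum_\nu|Q_{\mu\nu}|^p\le\big((Q^2)_{\mu\mu}\big)^{p/2}\le\big((Q^2)^{p/2}\big)_{\mu\mu}.$$

Together with $|\Gamma_{\mu\nu}|\le1$, (8) and (9), this shows that

$$\partial_s\varphi\ge\frac12\Big(1-\frac1M\mathrm{tr}\,q(A)^p\Big)-o(1),$$

uniformly in $s$. The main term on the right equals $\frac1M\mathrm{tr}\,\partial_\tau\psi$. Now $h$ is Lipschitz, and wherever it is differentiable its derivative can be computed at a fixed minimizer. Hence $h(\beta)\ge h(0)-o(1)$.

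By Lemma 1, $h(0)+o(1)$ is at least the average of $I_0(r+\rho)+\psi(\beta+\epsilon,\rho)$ over the eigenvalues $\rho$ of the minimizer. For each $\rho$, choose $m$ attaining (3) at $r+\rho$, and use $q=m$ in $\psi$. This gives

$$h(0)\ge\min_m\Phi(m;0,\beta,r)-C\epsilon-o(1).$$

The choice $A=\epsilon\,\mathrm{Id}$ gives $h(\beta)\le\varphi(\beta,r\,\mathrm{Id})+C\epsilon+\epsilon\ln(1/\epsilon)$. Let $\epsilon\to0$. ∎

### 3.3 Interaction part of the free-energy

Fix $R=r\,\mathrm{Id}$. A fresh probe $e$ with output $y$ adds the information $H(y\mid D,e)-H(y\mid\pi_e)$. This is bounded and decreases as $D$ grows. After linear interpolation in $t$, the functions $\phi_n(t,\beta)$ are therefore uniformly Lipschitz and concave in each variable. Pass to a subsequence along which they converge locally uniformly to some $\phi$. Note that $0\le2\partial_\beta\phi\le1$.

**Proposition 2.** *At every point $t,\beta>0$ where $\phi$ is differentiable,*

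$$
\partial_t\phi=J(2\partial_\beta\phi). \tag{10}
$$

*Proof.* Put $v=2\partial_\beta\phi$. Derivatives of concave functions converge where the limit is differentiable, so

$$
H(y\mid D,e)-H(y\mid\pi_e)\to\partial_t\phi,\qquad \mathbb E(\pi_e-\langle\pi_e\rangle)^2\to v. \tag{11}
$$

Fix $\epsilon>0$. We write $U\approx U'$ if $\lim_{\epsilon\to0}\limsup_n\mathbb E|U-U'|=0$. Probes with repeated indices have probability $O(1/N)$ and contribute negligibly throughout.

**Step 1: side information.** Reveal $\ell$ rows at independent uniform positions. Let $H_\ell\le CM$ be the conditional entropy of one further uniformly chosen row, given its position, $D$ and the revealed rows. It is nonincreasing in $\ell$.

By the chain rule, the mean relative entropy between the joint posterior of $x_{i_1},\dots,x_{i_p}$ and the product of its marginals is

$$pH_\ell-(H_\ell+\dots+H_{\ell+p-1})\le p(H_\ell-H_{\ell+p}).$$

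Choose $\ell\le\sqrt N$ for which this is at most $CM/\sqrt N$.

Next apply Lemma 3 to the resulting posterior marginal of each row $x_i$, and reveal which cell contains $x_i$. Let $\mathsf P_i$ be the marginal conditioned on that cell. It is $\epsilon$-subgaussian, so its covariance satisfies $\|\Sigma_i\|_{\rm op}\le C_\epsilon$. If $S$ denotes everything revealed, then for large $n$

$$
I(X;S\mid D)\le CM\sqrt N+N(\epsilon M+1)\le2\epsilon n. \tag{12}
$$

Let $\mathcal F$ be generated by $D$, the revealed rows, the probe $e$, and the cells of its $p$ rows. Write $[\,\cdot\,]$ for the average over these rows under $\mathsf P_{i_1}\otimes\dots\otimes\mathsf P_{i_p}$. By Pinsker's inequality, this product is at negligible total variation distance from their conditional law given $\mathcal F$. Here we use that conditioning on the cells at most doubles the mean distance. Put $\omega=[\pi_e]$.

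**Step 2: the side information changes neither limit in (11).** By (12), any further observation $Y$ satisfies

$$I(X;Y\mid D,S)\ge I(X;Y\mid D)-2\epsilon n.$$

Apply this to $\lfloor\delta n\rfloor$ fresh measurements, and then to $\sqrt{\delta n}\,\pi+W$. Concavity still holds given $(D,S)$, and $\mathcal F\subset\sigma(D,S,e)$. Hence

$$
\begin{aligned}
H(y\mid\mathcal F)-H(y\mid\pi_e)&\ge\frac{\phi(t+\delta,\beta)-\phi(t,\beta)-2\epsilon}\delta-o(1),\\
\tfrac12\mathbb E\,\mathrm{Var}(\pi_e\mid\mathcal F)&\ge\frac{\phi(t,\beta+\delta)-\phi(t,\beta)-2\epsilon}\delta-o(1).
\end{aligned}
$$

Since $\mathcal F\supset\sigma(D,e)$, (11) supplies matching upper bounds. Take $\delta=\sqrt\epsilon$, and use Pythagoras in the second line. We obtain

$$
H(y\mid\mathcal F)-H(y\mid\pi_e)\approx\partial_t\phi,\qquad(\omega-\langle\pi_e\rangle)^2\approx0. \tag{13}
$$

**Step 3: sampled rows behave like fresh rows.** Let $w$ be either one row $x_{i_k}$, or the entrywise product of $F$ with $p-1$ rows of the probe. For fixed $\theta$, consider the $e^{O(M)}$ bounded functions

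$$
w\mapsto(\text{a monomial of degree}\le4\text{ in }w)\times e^{\mathrm i\theta w\cdot(x-x')/\sqrt M},\qquad x,x'\in\mathcal X^M. \tag{14}
$$

The average of each over the probe is a function of the rows of $X$ with bounded differences $C/N$. Under the product prior, its mean is within $C/N$ of the value obtained from fresh independent rows. The largest discrepancy over the family therefore has mean $O(\sqrt{M/N})$, also under (R3).

Consequently, when averaging a linear combination of the functions (14), we may treat $w$ as having i.i.d. centered entries of variance one. The error is negligible if the coefficients have total size polynomial in $M$. The coefficients may depend on $X,D,S$ and on the parts of the probe not involved in $w$.

**Step 4: Stein's identity.** In this step abbreviate $i_j$ to $j$. Put $\hat x_j=[x_j]$ and $\xi_j=x_j-\hat x_j$. With entrywise products, define

$$
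a_j=\frac1{\sqrt M}F\circ\prod_{k\ne j}x_k,\qquad b_j=\frac1{\sqrt M}F\circ\prod_{k<j}\hat x_k\circ\prod_{k>j}x_k .
$$

Neither vector involves $x_j$, and $|b_j|\le C$. Moreover $\pi_e=a_j\cdot x_j$ for each $j$, and $\pi_e-\omega=\sum_jb_j\cdot\xi_j$.

Apply Lemma 4 to the average over $x_j$ alone, with $a=a_j$. This is allowed by Steps 1 and 3, since the squared norm in that lemma is a combination of the functions (14). Take the inner product with $b_j$ and sum over $j$:

$$
[(\pi_e-\omega)e^{\mathrm i\theta\pi_e}]\approx\mathrm i\theta\,[Te^{\mathrm i\theta\pi_e}],\qquad T=\sum_jb_j^\top\Sigma_ja_j. \tag{15}
$$

The $L^1$ error is uniform for bounded $\theta$. Direct computation also gives $[T]=[(\pi_e-\omega)^2]$.

The $j$-th term of $T$ is $1/M$ times the sum of the entries of

$$FF^\top\circ\prod_{k<j}\hat x_kx_k^\top\circ\Sigma_j\circ\prod_{k>j}x_kx_k^\top .$$

We replace the factors one at a time: $x_kx_k^\top$ by $\mathrm{Id}$, then $\hat x_kx_k^\top$ by $\mathrm{Id}-\Sigma_k$, and finally $FF^\top$ by $\Gamma$. At each stage the entrywise product $B$ of the other factors has $\|B\|_{\rm op}\le C_\epsilon$. Indeed, it contains $\Sigma_j$, and each further factor has bounded operator norm or is of rank one with bounded entries.

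By Steps 1 and 3, $x_k^\top Bx_k-\mathrm{tr}B=O(\sqrt M)$ in $L^2$, as for a quadratic form in bounded independent variables. Similarly, $F^\top BF-\mathrm{tr}(B\Gamma)=O(\sqrt M)$. Writing $[\,\cdot\,]_k$ for the average over $x_k$, we also have

$$
\hat x_k^\top Bx_k=[x_k^\top Bx_k]_k-\mathrm{tr}(B\Sigma_k)+\hat x_k^\top B\xi_k=\mathrm{tr}\big(B(\mathrm{Id}-\Sigma_k)\big)+O(\sqrt M).
$$

Each replacement thus costs $O(M^{-1/2})$. Afterwards the sum over $j$ telescopes, and we get

$$
[\,|T-V|\,]\approx0,\qquad V(i_1,\dots,i_p)=1-\frac1M\sum_{\mu,\nu}\Gamma_{\mu\nu}\prod_{k=1}^p(\mathrm{Id}-\Sigma_{i_k})_{\mu\nu}. \tag{16}
$$

**Step 5: the variance is constant.** We show that $V\approx v$. The point is that $V$ can be described with $O(N)=o(n)$ bits.

Equip the indices with the uniform measure. By (16), $1-V$ is the inner product of a vector depending on $i_1$ with a vector depending on the other indices, both of norm at most $C_\epsilon$. The singular values of this kernel therefore sum to at most $C_\epsilon$. Projecting each of the $p$ variables onto the first $k$ singular functions changes it by at most $C_\epsilon/\sqrt k$ in $L^2$. The result is specified by $k$ unit vectors in dimension $N$ and $k^p$ bounded coefficients.

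Let $\zeta=\max(-1,\min(1,V-v))$ and fix $\eta>0$. Take nets of these vectors and coefficients, then clip and round. This places $\zeta$ within $2\eta$ in $L^2$ of a deterministic family of $e^{C_{\epsilon,\eta}N}$ functions with values in $\eta\mathbb Z\cap[-1,1]$.

Apply Lemma 5 to $g=\pi$ and to the projections that multiply by the indicators of the level sets $\mathcal B$ of these functions. There are $e^{o(n)}$ of them. By differentiability, $\lim_{\delta\to0}\lim_n\mathrm{gap}_\delta(\pi)=0$. Since the rows are exchangeable, all tuples of distinct indices have the same mean squared error. With $\mathbb E_e$ denoting the average over the probe, we conclude that

$$
\mathbb E\max_{\mathcal B}\Big|\mathbb E_e\,1_{\mathcal B}\big((\pi_e-\langle\pi_e\rangle)^2-v\big)\Big|\to0 .
$$

As $\mathbb E\pi_e^4\le C$ and $\eta$ is arbitrary, $\mathbb E\,\zeta\big((\pi_e-\langle\pi_e\rangle)^2-v\big)\to0$.

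By (13) we may replace $\langle\pi_e\rangle$ by $\omega$. Now condition on $\mathcal F$, which determines $\zeta$, and use $[(\pi_e-\omega)^2]=[T]\approx V$. This gives $\mathbb E\,\zeta\cdot(V-v)\approx0$, and hence $V\approx v$.

**Step 6: conclusion.** Let $\chi(\theta)=[e^{\mathrm i\theta(\pi_e-\omega)}]$. By (15), (16) and Step 5, $\chi'(\theta)\approx-v\theta\chi(\theta)$, uniformly for bounded $\theta$. Integration gives $\chi(\theta)\approx e^{-v\theta^2/2}$.

Thus the law of $\pi_e-\omega$ given $\mathcal F$ tends weakly, in probability, to $\mathcal N(0,v)$. Since $\mathbb Ee^{\mathrm i\theta\pi_e}\to e^{-\theta^2/2}$, the law of $\omega$ tends to $\mathcal N(0,1-v)$. The channel is Lipschitz and has finitely many outputs, so

$$H(y\mid\mathcal F)-H(y\mid\pi_e)\approx J(v).$$

Comparison with (13) proves (10). ∎

### 3.4 Total free-energy and equation of state

We now integrate (10), with Proposition 1 as the initial condition. By Lemma 2, $J$ is nondecreasing and concave, with a Lipschitz derivative.

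*Upper bound.* Fix $m$ and put $v_0=1-m^p$. Along the line $b(s)=\beta+2J'(v_0)(\gamma-s)$, with $v=2\partial_\beta\phi$,

$$\frac d{ds}\phi(s,b(s))=J(v)-vJ'(v_0)\le J(v_0)-v_0J'(v_0).$$

By Fubini's theorem, this holds almost everywhere on the line for almost every $\beta$. Integrating and using Proposition 1 gives $\phi(\gamma,\beta)\le\Phi(m;\gamma,\beta,r)$. Continuity extends this to all $\beta\ge0$.

*Lower bound.* Mollify $\phi$ by averaging over $[t,t+\eta]\times[\beta,\beta+\eta]$ against a smooth kernel. Call the result $\phi^\eta$, and put $v^\eta=2\partial_\beta\phi^\eta$. By (10), the residual $\partial_t\phi^\eta-J(v^\eta)$ tends to zero in $L^1_{\rm loc}$ as $\eta\to0$.

Solve $\dot b=-2J'(v^\eta(s,b))$ backwards in time, starting from $b(\gamma)$ uniform on $[\beta,\beta+\kappa]$. The function $J'(v^\eta(s,b))$ is bounded, nonnegative and nondecreasing in $b$, so the backward flow expands distances. Thus $b(s)$ has density at most $1/\kappa$, and the integral of the residual along the path tends to zero in mean.

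Let $m$ be optimal in Proposition 1 at $b(0)=b(\gamma)+2\int_0^\gamma J'(v^\eta)\,ds$. Up to errors vanishing in mean with $\eta$,

$$
\begin{aligned}
\phi(\gamma,b(\gamma))&=\phi(0,b(0))+\int_0^\gamma\big\{J(v^\eta)-v^\eta J'(v^\eta)\big\}\,ds\\
&\ge\Phi(m;0,\beta,r)+\int_0^\gamma\big\{J(v^\eta)+(1-m^p-v^\eta)J'(v^\eta)\big\}\,ds\\
&\ge\Phi(m;\gamma,\beta,r).
\end{aligned}
$$

The last step is the concavity of $J$. Let $\eta\to0$ and then $\kappa\to0$. Every subsequential limit thus satisfies $\phi(\gamma,\beta)=\min_m\Phi$, which proves (4).

*Mean square errors.* Return to the original model, where (4) now holds by Appendix B. By (G), the two errors in (5) are twice the derivatives of $I(X;D)/n$ in $r$ and $\beta$. For $\beta,r>0$, concavity places their limit points between twice the one-sided derivatives of $\min\Phi$. These are values of $1-m$, respectively $1-m^p$, at minimizers.

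The field terms of $\Phi$ decrease strictly in $m$, so these minimizers are at least $m_*$. By lower semicontinuity of $\Phi$, they tend to $m_*$ as $\beta,r\downarrow0$. This proves (5) and completes the proof of the Theorem. ∎

*Equation of state.* The function $\Theta=\Phi-K$ is concave in $m$. Suppose $J$ is differentiable, and put $A(m)=-2\Theta'(m)$. Writing $\Theta$ as the minimum of its tangents and using (3) gives

$$
\min_m\Phi=\min_m\Big\{I_0(A(m))-\frac{A(m)}2(1-m)+\Theta(m)\Big\}. \tag{17}
$$

A minimizer $m$ of $\Phi$ also attains the minimum in (3) at $\rho=A(m)$. At zero fields it therefore satisfies

$$
m=1-2I_0'(A),\qquad A=2\alpha m^{p-1}J'(1-m^p), \tag{18}
$$

whenever $J$ has a finite derivative at $1-m^p$.

## 4 Analysis of specific models

### 4.1 Ising prior and additive Gaussian noise

For $y=\lambda\pi+z$ we have $J(v)=\frac12\ln(1+\lambda^2v)$. For the Ising prior, $I_0(A)=A-\mathbb E\ln\cosh(A+\sqrt Az)$. Then (18) reads

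$$
m=\mathbb E\tanh(A+\sqrt Az),\qquad A=\frac{\alpha\lambda^2m^{p-1}}{1+\lambda^2(1-m^p)},
$$

and the function minimized in (17) is

$$
\frac A2(1+m)-\mathbb E\ln\cosh(A+\sqrt Az)+\frac\alpha{2p}\ln\big(1+\lambda^2(1-m^p)\big).
$$

These are the equation of state and the free energy of [1, Sec. 3.4.2].

### 4.2 Gaussian prior and additive Gaussian noise

Now $I_0(A)=\frac12\ln(1+A)$ and $K(m)=-\frac12\{m+\ln(1-m)\}$. Hence $m=A/(1+A)$, with the same $A$ as above. This agrees with [1, Sec. 3.4.3].

### 4.3 Gaussian prior and sign output

Let $\mathsf H$ be the Gaussian tail function, and put $u=z\sqrt{m^p/(1-m^p)}$. Then $J(1-m^p)=-2\,\mathbb E\,\mathsf H(u)\ln\mathsf H(u)$, and (18) becomes

$$
\frac m{1-m}=\frac{2\alpha m^{p-1}}{1-m^p}\,\mathbb E\frac{\mathsf H'(u)^2}{\mathsf H(u)} .
$$

This is the fixed point equation of the state evolution in [1, Sec. 4.7]. The version printed in [1, Sec. 3.4.4] has $\lambda^2$ in place of the factor $2$. That must be a misprint, since the sign output does not depend on $\lambda$.

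## 5 Conclusions

We have proved the dense limit free energy of [1], its independence of the coefficients, and the resulting optimal errors in the presence of infinitesimal fields. The Gaussian behavior of a tensor entry and the homogeneity of its variance both follow from the insensitivity of the posterior predictions to a small amount of side information. Proposition 1 also gives the rank-one formula for fully observed tensors of any order $p\ge2$ and rank $N^{o(1)}$.

Our results concern equilibrium. The dynamics of the message passing algorithms of [1] is a separate question, which we have not addressed.

## A Some useful lemmas

**Lemma 1.** *If $x\in\mathbb R^M$ has i.i.d. entries drawn from the prior and $R\succeq0$, then $I(x;R^{1/2}x+W)\ge\mathrm{tr}\,I_0(R)$.*

*Proof.* Let $R_s=\min(R,s)$ in the spectral sense. Its derivative in $s$ is the projection $P_s$ onto the eigenvalues above $s$. Since $R_s\preceq s\,\mathrm{Id}$, the mean posterior covariance at $R_s$ dominates the one at $s\,\mathrm{Id}$, which is $2I_0'(s)\,\mathrm{Id}$. By (G), the information grows along $R_s$ at rate at least $I_0'(s)\,\mathrm{tr}P_s$. Integrate over $s\ge0$. ∎

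**Lemma 2.** *Under (R1), $J$ is nondecreasing and concave on $[0,1]$, and $J'$ is Lipschitz.*

*Proof.* Let $B_s$ be a Brownian motion. Consider the martingales

$$u_y(s)=\mathbb E[P_{\rm out}(y\mid B_1)\mid B_s],\qquad w_y(s)=\mathbb E[\partial_\pi P_{\rm out}(y\mid B_1)\mid B_s].$$

Up to a constant, $J(1-s)=-\sum_y\mathbb E\,u_y\ln u_y$. Itô's formula gives $J'(1-s)=\frac12\sum_y\mathbb E\,w_y^2/u_y\ge0$. This is nondecreasing in $s$ because $(w,u)\mapsto w^2/u$ is convex. A second application of Itô's formula shows that it is Lipschitz. ∎

For $x\in\mathcal X^M$ let $\sigma(x)=(1\{x_\mu=a\})_{\mu\le M,\,a\in\mathcal X}$, so that $|\sigma(x)|^2=M$. Call a law $\mathsf P$ on $\mathcal X^M$ *$\epsilon$-subgaussian* if

$$\mathsf P\big(u\cdot(\sigma-\mathbb E\sigma)\ge s\big)\le e^{1-\epsilon s^2}\quad\text{for all unit }u\text{ and all }s>0.$$

Under such a law, a sum $\sum_\mu f_\mu(x_\mu)$ deviates from its mean by at most $C_\epsilon(\sum_\mu\|f_\mu\|_\infty^2)^{1/2}$ in $L^4$. In particular, the covariance of $x$ has operator norm at most $C_\epsilon$.

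**Lemma 3.** *The support of any law $\mathsf P$ on $\mathcal X^M$ has a partition of entropy at most $\epsilon M+1$ such that $\mathsf P$ conditioned on each cell is $\epsilon$-subgaussian.*

*Proof.* Let $\sigma_A$ be the mean of $\sigma$ given $A$. Among the nonempty subsets of the part of the support not yet covered, take as the next cell a set $A$ maximizing

$$\ln\mathsf P(A)+\epsilon|\sigma_A|^2 .$$

Comparison with the whole remainder shows that $A$ carries at least a fraction $e^{-\epsilon M}$ of the remaining mass. The number of the cell containing $x$ thus has mean at most $e^{\epsilon M}$, and hence entropy at most $\epsilon M+1$.

Let $B\subset A$ have conditional probability $q\in(0,1)$, and put $d=\sigma_B-\sigma_A$. Then $\sigma_{A\setminus B}-\sigma_A=-qd/(1-q)$. Comparing $A$ with $B$ and with $A\setminus B$ gives

$$
\epsilon(2\sigma_A\cdot d+|d|^2)\le\ln\frac1q,\qquad-2\epsilon\,\sigma_A\cdot d\le\frac{1-q}q\ln\frac1{1-q}\le1 .
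$$

Adding these yields $q\le e^{1-\epsilon|d|^2}$. Now take $B=\{x\in A:u\cdot(\sigma(x)-\sigma_A)\ge s\}$. It is a proper subset of $A$, and if it is nonempty then $|d|\ge s$. ∎

**Lemma 4.** *Let $[\,\cdot\,]$ be the average over $x$ under an $\epsilon$-subgaussian law with covariance $\Sigma$, and put $\xi=x-[x]$. Let $a=w/\sqrt M$, where $w$ has i.i.d. bounded centered entries of variance one. Uniformly for bounded $\theta$,*

$$
\mathbb E_w\Big|\big[(\xi-\mathrm i\theta\Sigma a)\,e^{\mathrm i\theta a\cdot x}\big]\Big|^2\le C_\epsilon M^{-1/2}.
$$

*Proof.* Take an independent copy $x'$, and put $d=x-x'$ and $\tau=\theta^2/M$. The left side equals

$$
\mathbb E_w\big[(\xi\cdot\xi'+\mathrm i\theta\,d^\top\Sigma a+\theta^2a^\top\Sigma^2a)\,e^{\mathrm i\theta a\cdot d}\big]. \tag{19}
$$

For large $M$, Taylor expansion of the logarithm of the characteristic function of $w_\mu$ gives

$$
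\mathbb E_we^{\mathrm i\theta a\cdot d}=e^\Lambda,\qquad \mathbb E_w\,\mathrm i\theta a_\mu e^{\mathrm i\theta a\cdot d}=e^\Lambda\big(-\tau d_\mu+O(M^{-3/2})\big).
$$

Here $\Lambda=-\frac\tau2|d|^2+\Lambda_1$ is bounded, and $\Lambda_1=\sum_\mu f(d_\mu)$ with $|f|\le CM^{-3/2}$.

Use subgaussianity first in $x$ and then in $x'$. It shows that any sum $\sum_\mu f_\mu(x_\mu,x'_\mu)$ of bounded terms has fluctuations $O(\sqrt M)$ in $L^4$. Hence $\xi\cdot\xi'$, $\Lambda$ and $\Lambda_1$ have fluctuations of order $M^{1/2}$, $M^{-1/2}$ and $M^{-1}$, respectively.

Put $\kappa=e^{[\Lambda]}\tau\,\mathrm{tr}\Sigma^2$. We evaluate the three terms of (19), each up to $O(M^{-1/2})$.

- In the first, expand $e^\Lambda$ to first order about $[\Lambda]$. Since $[\xi\cdot\xi']=0$ and $[\xi\cdot\xi'\,|d|^2]=-2\,\mathrm{tr}\Sigma^2$, the term equals $\kappa$.
- The second equals $-e^{[\Lambda]}\tau[d^\top\Sigma d]=-2\kappa$.
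- In the third, $\theta^2a^\top\Sigma^2a=\tau\,\mathrm{tr}\Sigma^2+O(M^{-1/2})$ in $L^2$, so the term equals $\kappa$.

The main terms sum to zero. ∎

**Lemma 5.** *Assume (R1)–(R3), with $t$, $\beta$ and $\|R\|_{\rm op}$ bounded. For a tame $g$ and $0<\delta\le1$, put*

$$
\Delta=g-\langle g\rangle,\qquad Y=\sqrt{\delta n}\,g+W,\qquad\mathrm{gap}_\delta(g)=\frac12\mathbb E\|\Delta\|^2-\frac{I(X;Y\mid D)}{\delta n},
$$

*where $W$ is fresh noise. For any deterministic family of $L\le e^n$ orthogonal projections $P$,*

$$
\mathbb E\max_P\Big|\|P\Delta\|^2-\mathbb E\|P\Delta\|^2\Big|\le C\,\mathrm{gap}_\delta(g)+\frac C\delta\Big(\frac{\ln2L}n\Big)^{1/4}.
$$

*Proof.* Write $\mathsf p$ for densities. Let $\iota_P=\ln\{\mathsf p(D,PY\mid X)/\mathsf p(D,PY)\}$, and let $\iota_0$ be the same quantity for $D$ alone. Put $\eta=(\ln(2L)/n)^{1/4}$.

*The $\iota_P$ concentrate.* Collect all the Gaussian observations into $\sqrt n\,f(X)+W''$, with $f$ tame. Then

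$$
\begin{aligned}
\iota_P={}&\sum_e\ln P_{\rm out}(y_e\mid\pi_e(X))+\sqrt n\,(W'',f(X))\\
&-\ln\sum_{x\in\mathcal G}\mathsf p(x)\,e^{\sqrt n(W'',f(x))-\frac n2\|f(x)-f(X)\|^2}\prod_eP_{\rm out}(y_e\mid\pi_e(x)).
\end{aligned}
$$

Given $X$, this has bounded differences in the $O(n)$ independent pairs $(e,y_e)$, and it is $C\sqrt n$-Lipschitz in $W''$. It is therefore subgaussian at scale $\sqrt n$ about $G(X)=\mathbb E[\iota_P\mid X]$.

Couple the experiments for two signals $X,X'\in\mathcal G$, using the same probes and the same $W''$. The outputs can be coupled to differ with probability at most $C|\pi_e(X)-\pi_e(X')|$. If $X$ and $X'$ differ in $d_H$ entries, the display and tameness give

$$
|G(X)-G(X')|\le Cn\big(\|\pi(X)-\pi(X')\|+\|f(X)-f(X')\|\big)\le C\sqrt{nd_H}\le C(\eta n+d_H/\eta).
$$

So on $\mathcal G$, the function $G$ is within $C\eta n$ of $\min_{X'\in\mathcal G}\{G(X')+Cd_H(X,X')/\eta\}$. The latter has bounded differences $C/\eta$ on the whole product space. Since $\mathcal G$ has probability at least $1/2$, the subgaussian maximal inequality yields

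$$
\mathbb E\max_P|\iota_P-\mathbb E\iota_P|\le C\big(\eta n+\sqrt{n\ln2L}/\eta\big)\le C\eta n. \tag{20}
$$

The same bound holds for $\iota_0$.

*The $\iota_P$ determine the squared errors.* Let $\mathsf q_P$ be the density of $\mathcal N(\sqrt{\delta n}P\langle g\rangle,\mathrm{Id})$ on the range of $P$. Put $\Lambda_P=\ln\{\mathsf p(PY\mid D)/\mathsf q_P(PY)\}$. Then

$$
\iota_P-\iota_0=\frac{\delta n}2\|P\Delta\|^2+\sqrt{\delta n}\,(P\Delta,W)-\Lambda_P. \tag{21}
$$

In particular, $\mathbb E\Lambda_{\rm Id}=\delta n\,\mathrm{gap}_\delta(g)$.

Both $\mathsf q_P$ and $\mathsf p(PY\mid D)\,\mathsf q_{\mathrm{Id}-P}(Y-PY)$ are probability densities, so

$$\mathbb Ee^{-\Lambda_P}=\mathbb Ee^{\Lambda_P-\Lambda_{\rm Id}}=1 .$$

By Jensen's inequality, $\max_P(-\Lambda_P)_+$ and $\max_P(\Lambda_P-\Lambda_{\rm Id})_+$ have means at most $\ln2L$. Likewise $\mathbb E(\Lambda_{\rm Id})_+\le\mathbb E\Lambda_{\rm Id}+\ln2$. Hence

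$$\mathbb E\max_P|\Lambda_P|\le\delta n\,\mathrm{gap}_\delta(g)+3\ln2L.$$

The middle term of (21) has expected maximum modulus at most $C\sqrt{n\ln2L}$. Combine these bounds with (20) and divide by $\delta n/2$. ∎

## B Reduction to finite alphabets and independent probes

We justify (R1)–(R3). Each step changes both sides of (4) by an arbitrarily small amount.

**Finitely many outputs.** Let $\bar y$ be a finite quantization of $y$. By the chain rule, replacing each $y_e$ by $\bar y_e$ loses at most

$$I(\pi_e;y_e\mid\bar y_e)=I(\pi_e;y_e)-I(\pi_e;\bar y_e)$$

per measurement. By Assumption 3, the upper limit of this loss is at most $I(z;y)-I(z;\bar y)$. The same number bounds the change in $J(v)$ for all $v$. It can be made arbitrarily small, since mutual information is the supremum over finite quantizations.

**A smooth channel.** Choose a channel as in (R1) whose mean total variation distance from the given one, under input $z$, is less than $\eta$. By Assumption 3, the same holds under input $\pi_e$ for large $M$. Couple the two outputs to differ with probability at most $\eta$. By Fano's inequality, each has small entropy given the other. Thus $I(X;D)/n$ and $J$ change by amounts that vanish with $\eta$, uniformly in $v$.

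These two steps and Lemma 2 also show that the original $J$ is continuous, nondecreasing and concave.

**Finitely many values of $x$ and $F$.** Replace $x_{i\mu}$ and $F_{e\mu}$ by finite valued functions of them that lie within $\eta$ in $L^2$ and satisfy Assumptions 1 and 2. Then $\pi_e$ changes by $O(\eta)$ in $L^2$. The channel is now Lipschitz, so the outputs are again handled by coupling and Fano's inequality.

The observations (2) change from $\sqrt n\,g_0+W$ to $\sqrt n\,g_1+W$, where $\mathbb E\|g_1-g_0\|^2=O(\eta^2)$ in a common Euclidean space. Put $g_s=(1-s)g_0+sg_1$, and apply (G) to the pair $(g_0,g_1)$. The derivative of the information in $s$ is

$$n\,\mathbb E(g_s-\langle g_s\rangle,\,g_1-g_0)=O(\eta n).$$

In the same way, $I_0(\rho)$ changes by at most $\rho\eta$. Identity (17) uses only (3) and Lemma 2, and shows that $\min\Phi$ depends on $I_0$ only on a bounded interval. So $\min\Phi$ also changes by $O(\eta)$. This gives (R1).

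**Independent probes.** Draw a uniform word in $\{1,\dots,N\}^{Nc}$ and cut it into blocks of length $p$. Given the word, the mutual information changes by at most a constant when one block is changed. It therefore deviates from its mean by $\eta n$ with probability at most $2e^{-\eta^2n/C}$.

Every index occurs exactly $c$ times with probability

$$\frac{(Nc)!}{(c!)^NN^{Nc}}\ge(e\sqrt c)^{-N}=e^{-o(n)} .$$

Given this event, the word is the configuration model. For $c=o(N^{1/3})$, that model is simple with probability $e^{-O(c^2)}$; see [18] for $p=2$ and [19] for $p\ge3$. This is again $e^{-o(n)}$.

The uniform simple regular hypergraph is thus obtained by conditioning on an event of probability $e^{-o(n)}$, which changes the mean information by $o(n)$. Replacing $Nc/p$ probes by $\lfloor\gamma n\rfloor$ probes also costs $o(n)$. This gives (R2).

**Conditioning on $\mathcal G$.** Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le CM^2/\sqrt N$. Revealing whether $X\in\mathcal G$ costs at most $\ln2$, and every mutual information involving $X$ is at most $n\ln|\mathcal X|$. Conditioning therefore changes $I(X;D)/n$ negligibly, uniformly in all parameters. This gives (R3). ∎
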